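\documentclass{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\title{One short proof of the Hoeffding and empirical Bernstein\\ confidence sequences for sampling without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who reads a finite list of bounded numbers in random order often wants an interval for their mean that stays valid whenever the reading stops. Waudby-Smith and Ramdas gave two such \textit{confidence sequences} (CS), one of Hoeffding type and one of empirical Bernstein type. Their proofs import two different results: Hoeffding's lemma, and an inequality of Fan, Grama and Liu. We prove both theorems by one self-contained argument, with the same constants and the full range of tuning parameters. The argument differentiates $z-\log(1+z)$ once along a parabola and then applies $1+y\le e^y$. It needs no reduction to two-point laws, no change of measure and no second derivative. It also yields a closed-form CS lying strictly inside the Hoeffding-type one.
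\end{abstract}

\section{Introduction}

Audits and surveys draw items without replacement (WoR), and the decision to stop usually depends on what has been drawn. An interval designed for a fixed sample size does not survive such a decision. A $(1-\alpha)$-\textit{confidence sequence} (CS) for a parameter $\theta^\star$ does, since it consists of sets $C_t$ satisfying
\[
\Pr(\exists t:\ \theta^\star\notin C_t)\le\alpha .
\]
The notion goes back to Darling, Robbins and Lai \cite{darling,robbins,lai}, and its modern nonparametric theory is due largely to Howard et al.~\cite{howard}. Concentration for sampling WoR was studied by Hoeffding \cite{hoeffding}, Serfling \cite{serfling}, and Bardenet \& Maillard \cite{bardenet}.

The main result of Waudby-Smith \& Ramdas \cite[Theorems 3.1 and 3.2]{wor} is a pair of closed-form CSs for the mean of a bounded finite population. The existing proof has three analytic ingredients:
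\begin{enumerate}[(a)]
\itemsep0em
\item Hoeffding's lemma, for the first CS. It is usually proved by reducing to a two-point law and bounding a second derivative \cite{hoeffding}, or by differentiating the cumulant generating function twice and bounding a variance under a tilted measure \cite[Lemma 1.8]{rigollet};
\item an inequality of Fan, Grama \& Liu \cite{fan}, for the second CS;
\item a recentering argument of Howard et al.~\cite{howard}, also for the second CS.
\end{enumerate}
Later treatments keep the two bounds separate \cite{betting} and continue to quote (b) \cite{chugg}.

This paper shows that (a) can be dropped. A single first-derivative computation proves (b), and the same computation lets (c) deliver the Hoeffding bound with its sharp constant. The two theorems then share one proof, which quotes no outside result.

\textbf{Outline.}
Section~\ref{sec:bounded} states the main theorem, explains the idea, and compares it with earlier arguments. Section~\ref{sec:discrete} covers the remaining CS of \cite{wor}, for categorical data, by a classical argument. Complete proofs are in Appendix~\ref{app:proofs}.

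\subsection{Notation, the sampling model and Ville's inequality}
\label{sec:model}

Let $X_1,\dots,X_N$ be the fixed values $x_1,\dots,x_N$ listed in uniformly random order. Write $[N]:=\{1,\dots,N\}$, $X_1^t:=(X_1,\dots,X_t)$, $\F_t:=\sigma(X_1^t)$ and $\E_t:=\E(\,\cdot\mid\F_t)$, with $\F_0$ trivial. A sequence $(\lambda_i)$ is \textit{predictable} if each $\lambda_i$ is $\F_{i-1}$-measurable. The sample space is finite, so integrability is automatic. Throughout, $\alpha\in(0,1)$.

An adapted process is a \textit{supermartingale} if $\E_{i-1}M_i\le M_{i-1}$ for all $i$. If it is nonnegative and $M_0=1$, it obeys Ville's inequality \cite{ville},
\begin{equation}\label{eq:ville}
\Pr(\exists t\in[N]:\ M_t\ge1/\alpha)\le\alpha .
\end{equation}
Indeed, if $\tau$ is the first such $t$ (or $\infty$ if there is none), then $M_{\tau\wedge N}=1+\sum_{i\le N}\mathbf 1\{\tau\ge i\}(M_i-M_{i-1})$ is nonnegative, has mean at most $1$, and is at least $1/\alpha$ when $\tau\le N$.

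\section{Bounded real-valued populations}
\label{sec:bounded}

In this section $x_1,\dots,x_N\in[\ell,u]$, the range is $c:=u-\ell>0$, and the target is $\mu:=\frac1N\sum_{i=1}^Nx_i$. We begin with the only piece of calculus that is needed.

\subsection{One inequality for the logarithm}

\begin{proposition}[The logarithm along a parabola]
\label{prop:log}
Let $\xi\in\mathbb R$ and $v,\lambda\ge0$, and put $z(s):=s\xi+vs^2/3$. If $1+z>0$ on $[0,\lambda]$, then
\begin{equation}\label{eq:log}
z(\lambda)-\log\bigl(1+z(\lambda)\bigr)\ \le\ \frac{v\lambda^2}{2}+(\xi^2-v)\int_0^\lambda\frac{s\,ds}{1+z(s)} .
\end{equation}
\end{proposition}

The two-line proof is in Appendix~\ref{app:log}. When $v\ge\xi^2$, the second term on the right can be discarded, and the first will be the Hoeffding penalty. When $v=0$, the first term vanishes, and the second will give the empirical Bernstein penalty.

\subsection{Hoeffding- and empirical Bernstein-type bounds}

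The conditional mean of a draw is the average of the values not yet seen:
\[
\E_{i-1}X_i=\frac{N\mu-\sum_{j<i}X_j}{N-i+1}=\mu-\frac1{N-i+1}\sum_{j<i}(X_j-\mu).
\]
For a predictable sequence $\lambda_1^N$, the weighted estimator of \cite{wor} is
\[
\widehat\mu_t(\lambda_1^t):=\frac1{D_t}\sum_{i=1}^t\lambda_i\Bigl(X_i+\frac1{N-i+1}\sum_{j<i}X_j\Bigr),
\qquad
D_t:=\sum_{i=1}^t\lambda_i\Bigl(1+\frac{i-1}{N-i+1}\Bigr).
\]
Put $S_t:=\sum_{i\le t}\lambda_i(X_i-\E_{i-1}X_i)$. Comparing the last two displays gives
\begin{equation}\label{eq:S}
S_t=D_t\bigl(\widehat\mu_t(\lambda_1^t)-\mu\bigr)\qquad\text{whenever }D_t\ne0 .
\end{equation}
Finally, let
\[
\psi_H(\lambda):=\frac{c^2\lambda^2}{8},
\qquad
\psi_E(\lambda):=\frac{-\log(1-c\lambda)-c\lambda}{4}=\frac{c^2}{4}\int_0^\lambda\frac{s\,ds}{1-cs}\quad(0\le\lambda<1/c).
\]

\begin{theorem}[Time-uniform CSs for sampling WoR; Theorems 3.1 and 3.2 of \cite{wor}]
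\label{thm:main}
In the model of Section~\ref{sec:model}, let $\lambda_1^N$ be predictable, and consider either of two cases:
\begin{itemize}
\item[\textup{(H)}] $\lambda_i\in\mathbb R$ and $V_i:=\psi_H(\lambda_i)$;
\item[\textup{(E)}] $\lambda_i\in[0,1/c)$ and $V_i:=(c/2)^{-2}(X_i-a_i)^2\psi_E(\lambda_i)$, for any predictable $a_i\in[\ell,u]$.
\end{itemize}
Then both processes $M_t^\pm:=\exp\{\pm S_t-\sum_{i\le t}V_i\}$, $0\le t\le N$, are nonnegative supermartingales starting at $1$. Moreover,
\begin{equation}\label{eq:onesided}
\Pr\left(\exists t\in[N]:\ D_t>0\ \text{ and }\ \mu-\widehat\mu_t(\lambda_1^t)\ge\frac{\sum_{i\le t}V_i+\log(1/\alpha)}{D_t}\right)\le\alpha,
\end{equation}
and the intervals
\begin{equation}\label{eq:CS}
C_t:=\widehat\mu_t(\lambda_1^t)\pm\frac{\sum_{i\le t}V_i+\log(2/\alpha)}{|D_t|}
\qquad(C_t:=\mathbb R\text{ if }D_t=0)
\end{equation}
are a $(1-\alpha)$-CS for $\mu$.
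\end{theorem}

Case (H) is Theorem 3.1 of \cite{wor}, where $M^+$ is called $M^H$. Their Theorem 3.2, with $M^+=M^E$, is case (E) for $a_i=\widehat\mu_{i-1}$, the estimator with all $\lambda_j$ equal. This center is allowed because it is a convex combination of past draws; $\widehat\mu_0$ may be any point of $[\ell,u]$. The statements in \cite{wor} tacitly divide by a positive $D_t$, which holds whenever the $\lambda_i$ are positive. We have only made that convention explicit. Their fixed-time intervals (Corollaries 3.1 and 3.2) are instances of \eqref{eq:CS} at a single time.

The proof in Appendix~\ref{app:main} applies Proposition~\ref{prop:log} to
\begin{equation}\label{eq:Z}
Z_i^\pm:=\pm\lambda_i(X_i-a_i)+v\lambda_i^2/3,
\end{equation}
with the following choices.
\begin{center}
\begin{tabular}{cccc}
\toprule
Case & Center $a_i$ & $v$ & Term of \eqref{eq:log} that is kept\\
\midrule
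(H) & $(\ell+u)/2$ & $c^2/4$ & first\\
(E) & as given & $0$ & second\\
\bottomrule
\end{tabular}
\end{center}
In both cases the outcome is $\exp(Z_i^\pm-V_i)\le1+Z_i^\pm$. The right side is affine in $X_i$, so the only expectation to be computed is the conditional mean of $X_i$.

\subsection{Relation to earlier proofs}

Two special cases of Proposition~\ref{prop:log} are known. At $v=\xi^2$ it is Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ \cite{delyon}, from which we took the coefficient $1/3$. At $v=0$ it is the standard integral remainder of the logarithm, used for related bounds by Sakhi et al.~\cite{sakhi}, and it gives the inequality of \cite{fan} at once. Centering at a predictable point and absorbing the bias with $1+y\le e^y$ is the idea of Howard et al.~\cite{howard}.

For case (E) taken alone, our proof is therefore the known mechanism with its quoted ingredient derived on the spot. The new point is that this mechanism also proves case (H): one centers at the midpoint and adds the predictable shift $c^2\lambda_i^2/12$, which cancels when the conditional mean is subtracted. Hoeffding's lemma thus becomes a consequence of the empirical Bernstein argument, and its separate proof disappears. We have not seen this derivation elsewhere.

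\subsection{A tighter CS from the same proof}

The penalty $V_i$ enters the proof only as an upper bound on $\varphi(Z_i^\pm)$, where $\varphi(z):=z-\log(1+z)$. This quantity is observable, so it can be used directly.

\begin{corollary}[Logarithmic CS for sampling WoR]
\label{cor:log}
In either case of Theorem~\ref{thm:main}, suppose that all $\lambda_i>0$. Then
\[
\left[\,\widehat\mu_t(\lambda_1^t)-\frac{\sum_{i\le t}\varphi(Z_i^+)+\log(2/\alpha)}{D_t},\ \ 
\widehat\mu_t(\lambda_1^t)+\frac{\sum_{i\le t}\varphi(Z_i^-)+\log(2/\alpha)}{D_t}\,\right]
\]
is a $(1-\alpha)$-CS for $\mu$ that is always contained in $C_t$. In case \textup{(H)}, both endpoints improve strictly.
\end{corollary}

See Appendix~\ref{app:cor} for the proof. In case (E), this is the WoR analogue of a CS that Hart \& C\^irstoiu \cite[Theorem 5]{hart} obtained for observations with a constant conditional mean.

\section{Categorical populations}
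\label{sec:discrete}

The other construction in \cite{wor} (Proposition 2.1 and Theorem 2.1 there) divides a working prior by its posterior. This quotient is known to be a mixture likelihood ratio in the sense of Robbins \cite{robbins}; see \cite{neiswanger,wang}. We record the resulting short proof for completeness and claim no novelty for it.

In this section only, the data follow any model with consistent joint densities $f_\theta(x_1^t)$, and $N=\infty$ is allowed. Take an everywhere positive prior probability density $\pi_0$, with posterior $\pi_t$ and marginal $q(x_1^t):=\int f_\eta(x_1^t)\pi_0(\eta)\,d\eta$. By Bayes' rule, the prior-posterior ratio $\pi_0(\theta)/\pi_t(\theta)$ is
\[
R_t(\theta):=q(X_1^t)/f_\theta(X_1^t),
\]
which we read as $\infty$ when the denominator vanishes.

\begin{proposition}[Prior-posterior-ratio CS]
\label{prop:ppr}
Under $\theta^\star$, the process $R_t(\theta^\star)$ is a nonnegative supermartingale starting at $1$, and it is a martingale if the $f_\theta$ have a common support. The sets $\{\theta:R_t(\theta)<1/\alpha\}$ are a $(1-\alpha)$-CS for $\theta^\star$, and so are their running intersections.
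\end{proposition}

Appendix~\ref{app:ppr} contains the proof. The binary CS of \cite{wor} is the case where $\theta^\star\in\{0,\dots,N\}$ counts the ones in the population and $\pi_0$ is beta-binomial. For several categories, take the vector of counts and a Dirichlet-multinomial prior.

In \cite{wor} the ratio is called a martingale without a support condition, but some condition is needed. In the binary WoR model, $\pi_N$ is a point mass at $\theta^\star$, so $R_N(\theta^\star)=\pi_0(\theta^\star)<1=R_0(\theta^\star)$. The coverage guarantee is unaffected.

\section{Summary}

The Hoeffding- and empirical Bernstein-type CSs for sampling WoR come from the two terms of one elementary inequality. After that inequality, the proof needs only $1+y\le e^y$ and stopping at the first crossing. The sampling scheme enters solely through \eqref{eq:S}, so the same argument gives both supermartingales for any adapted sequence in $[\ell,u]$.

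\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:log}}
\label{app:log}

For $s\in[0,\lambda]$ we have $zz'=s\bigl(\xi^2+vs\xi+\tfrac29v^2s^2\bigr)\le s(\xi^2+vz)$, because $\tfrac29\le\tfrac13$. Hence
\[
\bigl(z-\log(1+z)\bigr)'=\frac{zz'}{1+z}\le\frac{s(\xi^2+vz)}{1+z}=vs+(\xi^2-v)\frac{s}{1+z}.
\]
Integrate from $0$ to $\lambda$, using $z(0)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In case (H) put $a_i:=(\ell+u)/2$ and $v:=c^2/4$. In case (E) put $v:=0$. Fix a sign, and write $M_t:=M_t^\pm$ and $Z_i:=\pm\lambda_i(X_i-a_i)+v\lambda_i^2/3$.

\paragraph{Step 1.}
We show that $e^{Z_i-V_i}\le1+Z_i$. In Proposition~\ref{prop:log}, take $\lambda:=|\lambda_i|$ and choose $\xi\in\{X_i-a_i,\ a_i-X_i\}$ so that $z(\lambda)=Z_i$.
\begin{itemize}
\item[(H)] Here $\xi^2\le v$, so $1+z(s)\ge1+s\xi+(s\xi)^2/3\ge1/4$. The right side of \eqref{eq:log} is at most $v\lambda^2/2=V_i$.
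\item[(E)] Here $|\xi|\le c$, so $1+z(s)\ge1-cs>0$ on $[0,\lambda]$. The right side of \eqref{eq:log} is at most $\xi^2\int_0^\lambda\frac{s\,ds}{1-cs}=V_i$.
\end{itemize}
In both cases $Z_i-\log(1+Z_i)\le V_i$, as required.

\paragraph{Step 2.}
Let $y_i:=\E_{i-1}Z_i$. Since $\lambda_i$ and $a_i$ are predictable, $Z_i-y_i=\pm\lambda_i(X_i-\E_{i-1}X_i)$. Therefore $M_i=M_{i-1}e^{-y_i}e^{Z_i-V_i}$, and Step 1 gives
\[
\E_{i-1}M_i\le M_{i-1}\,e^{-y_i}(1+y_i)\le M_{i-1}.
\]

\paragraph{Step 3.}
By \eqref{eq:ville}, each sign satisfies
\[
\Pr\Bigl(\exists t\in[N]:\ \pm S_t\ge\sum_{i\le t}V_i+\log(1/\alpha)\Bigr)\le\alpha .
\]
Substitute \eqref{eq:S}. The minus sign gives \eqref{eq:onesided}. The two signs, each at level $\alpha/2$, give \eqref{eq:CS} by a union bound. \qed

\subsection{Proof of Corollary~\ref{cor:log}}
\label{app:cor}

Step 1 above shows that $Z_i^\pm>-1$ and $\varphi(Z_i^\pm)\le V_i$, which gives the containment. With $V_i$ replaced by $\varphi(Z_i^\pm)$, the conclusion of Step 1 holds with equality, so Steps 2 and 3 give the coverage. In case (H) we have $v>0$, so the inequality in Appendix~\ref{app:log} is strict for $s>0$, and $\varphi(Z_i^\pm)<V_i$. \qed

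\subsection{Proof of Proposition~\ref{prop:ppr}}
\label{app:ppr}

Write $f:=f_{\theta^\star}$. Almost surely $f(X_1^t)>0$, and $X_{t+1}$ has conditional density $f(X_1^t,x)/f(X_1^t)$. With $dx$ denoting the dominating measure,
\[
\E_tR_{t+1}(\theta^\star)=\frac1{f(X_1^t)}\int_{\{x:\,f(X_1^t,x)>0\}}q(X_1^t,x)\,dx\le\frac{q(X_1^t)}{f(X_1^t)}=R_t(\theta^\star).
\]
Under a common support, $q(X_1^t,\cdot)$ vanishes outside the domain of integration, so equality holds. Now apply \eqref{eq:ville}, letting the horizon increase if $N=\infty$. Finally, $\theta^\star$ lies in all of the sets exactly when it lies in all of their running intersections. \qed

\end{document}
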